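# A Universal Threshold for Record Linkage and Microclustering under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johndrow, Lum and Dunson showed that entity resolution fails when many entities are equally spaced on a bounded interval and recorded with Gaussian noise. We determine how many entities can be resolved when their features lie in an arbitrary compact set, in any dimension $p$ and at any noise level. Let $C$ be the Shannon capacity of the set. The best attainable accuracy for $N$ entities falls from near one to near zero as $\log N$ crosses $C$, within a window of width $O\{1+\min(p,C)^{1/2}\}$. The bounds hold for every $N$ and have explicit constants. They rest on an extremal property: among feature sets with a given dimension and capacity, the transition is asymptotically slowest for the Euclidean ball. The resulting exponents are best possible above the threshold, and also below it as far as the critical rate.

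## 1 Introduction

Record linkage asks which of the noisy records in a collection of databases describe the same individual. In applications such as the documentation of deaths in armed conflict, the individuals are many, each is recorded only a few times, and the recorded features have a bounded range. As the population grows the true feature vectors crowd together, and at some point noise makes them indistinguishable. This paper locates that point.

One approach treats each entity as a component of a mixture with very many small clusters, a regime that Miller et al. [14] call microclustering. Johndrow, Lum and Dunson [10, Remark 2.2] proved an infeasibility result for it. They take $N$ known means equally spaced on an interval of length $\ell$, with Gaussian noise of standard deviation $\sigma$. The proportion of correctly assigned records then concentrates near $2\Phi\{\ell/(2N\sigma)\}-1$, and so vanishes unless $\ell/\sigma=\Omega(N)$. Steorts et al. [23] give Kullback–Leibler bounds for related Bayesian models. Sharp thresholds have since been found for the neighboring problem of matching lists whose features are drawn from Gaussian or product distributions [2, 11, 24, 25].

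With known means, assigning a record to an entity amounts to decoding a Gaussian channel, and the strongest available results come from information theory. For means in a Euclidean ball, Shannon [19] and Oohama [17] found the exponents on the two sides of the threshold, and Polyanskiy et al. [18] found the normal approximation. Mulgund [16] found the exact optimum when the dimension is unrestricted. These results depend on the shape of the set. The closest general result we know is due to Liu, van Handel and Verdú [12, §3.2]. It implies that if each of $N$ means in a subset of $\mathbb R^p$ with capacity $C$ is identified with probability at least $e^{-t}$, then
$$\log N\le C+\sqrt{2pt}+t. \tag{1}$$
This bound is one-sided, and it does not locate a threshold when $p\gg C^2$.

We prove a two-sided result for every compact feature set. It replaces $p$ in (1) by a quantity $V\le\min(p/2,2C)$ that is optimal for each value of $C/p$. It requires only average accuracy, and it shows that accurate resolution is possible at the same distance below $C$. More strongly, the exponents of Shannon and Oohama for the ball give finite-sample bounds for every set with the same capacity and dimension. To our knowledge this extremal property is new. The result of [10] is recovered as the case of an interval.

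Extremal exponents at fixed capacity were studied for binary-input symmetric channels by Guillén i Fàbregas et al. [7]. Our reduction to Rényi capacities is that of Gallager [5] and Arimoto [1]. We then differentiate in the Rényi order and apply an entropy inequality, in the spirit of Gross [6]. The new step applies Stam's inequality to both the marginal and the conditional laws of a tilted model. This gives a differential inequality that the ball's limiting Rényi capacities satisfy with equality.

## 2 Preliminaries

Let $A\subset\mathbb R^p$ be a compact set with at least two points, and let $\phi_\mu$ be the $N(\mu,\sigma^2I_p)$ density. Any known nonsingular common covariance reduces to this case by a linear map. Entities have known features $\mu_1,\dots,\mu_N\in A$, not necessarily distinct, and $N$ records are drawn independently from $N^{-1}\sum_k\phi_{\mu_k}$.

The rule $\widehat k(y)=\operatorname{argmax}_k\phi_{\mu_k}(y)$ is correct with probability
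$$\alpha(\mu_1,\dots,\mu_N)=\frac1N\int\max_k\phi_{\mu_k}(y)\,dy ,$$
and no rule does better. The number $X_N$ of correct assignments is $\mathrm{Binomial}(N,\alpha)$, so $\mathrm{pr}(|X_N/N-\alpha|>t)\le2e^{-2Nt^2}$. Our object of study is the best-case accuracy
$$\alpha_N=\max_{\mu_1,\dots,\mu_N\in A}\alpha(\mu_1,\dots,\mu_N).$$

This quantity also limits procedures that only link records to one another. Suppose a procedure names a record $j\ne i$ as a match for record $i$. Revealing all labels other than that of $i$ says nothing about $i$, and turns the link into a guess of its label. The link is therefore correct with probability at most $\alpha_N$.

The capacity of the feature set is
$$C=C(A,\sigma)=\sup_\xi I(\xi;\xi+\sigma Z)\in(0,\infty).$$
Here $I$ is mutual information in nats, $Z$ is an independent standard Gaussian vector, and $\xi$ ranges over finitely supported random vectors in $A$. Mourtada [15] characterizes $C$ up to universal constant factors in metric terms. We put
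$$\gamma=e^{2C/p}-1,\qquad V=\frac p2\left(1-e^{-4C/p}\right)\le\min(p/2,\,2C). \tag{2}$$
Thus $\gamma$ is the signal-to-noise ratio at which a Gaussian feature distribution would carry information $C$. All proofs are in the Appendix.

### 2.1 An information theoretic comparison

Let $w$ be a probability vector on points $x_1,\dots,x_m\in A$. For $r>0$, $r\ne1$, Sibson's information [20] of order $r$ is
$$I_r(w)=\frac r{r-1}\log\int\Big(\sum_kw_k\phi_{x_k}^r\Big)^{1/r}.$$
The Rényi capacity $C_r=C_r(A,\sigma)$ is its supremum over points and weights, and $C_1=C$.

We compare $C_r$ with an explicit function. For $0\le u<1$ define
$$\Gamma(r,u)=\frac ur+\frac{u^2}{1-u},\qquad B(r,u)=\frac12\left\{u-\log(1-u)-\int_0^u\frac{dt}{1+(r-1)t}\right\}.$$
Both increase in $u$ from $0$ to $\infty$. Let $c_r(\gamma)=B(r,u)$, where $u$ solves $\Gamma(r,u)=\gamma$. In particular $c_1(\gamma)=\frac12\log(1+\gamma)$, so $C=p\,c_1(\gamma)$.

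**Theorem 2.1 (Comparison of capacities).** *For every $A$, $p$, $\sigma$ and $r\ge1$,*
$$C_r(A,\sigma)\le p\,c_r(\gamma)\qquad\text{and}\qquad C_r(A,\sigma)\le C(A,\sigma/\sqrt r).$$
*For $1/2\le r\le1$ both inequalities are reversed.*

The first inequality is the extremal property described in the introduction. The second trades a change of order for a change of noise level. For $r>1$, an analogue of the second inequality is implicit in the proof of (1) in [12], which dilates the codewords.

### 2.2 The threshold for noisy observations when the means are known

Define
$$E(R,\gamma)=\sup_{r\ge1/2}\Big(1-\frac1r\Big)\{R-c_r(\gamma)\},\qquad \varepsilon_N=\begin{cases}\alpha_N,&\log N\ge C,\\ 1-\alpha_N,&\log N<C.\end{cases}$$
So $\varepsilon_N$ is the distance between the best accuracy and a step function that drops at $\log N=C$. The following is our main result.

**Theorem 2.2 (Universal threshold for microclustering).** *For every $A$, $p$, $\sigma$ and $N$, with $\gamma$ and $V$ as in (2),*
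$$\varepsilon_N\le\exp\left\{-p\,E\left(\frac{\log N}p,\gamma\right)\right\}. \tag{3}$$
*In particular, for every $t>0$,*
$$\begin{aligned}\log N\ge C+\sqrt{2Vt}+t\quad&\Longrightarrow\quad\alpha_N\le e^{-t},\\ \log N\le C-\sqrt{2Vt}-t\quad&\Longrightarrow\quad\alpha_N\ge1-e^{-t}.\end{aligned} \tag{4}$$
*Moreover,*
$$\exp\left[-(1-1/r)\{\log N-C(A,\sigma/\sqrt r)\}\right] \tag{5}$$
*is an upper bound on $\alpha_N$ for each $r\ge1$, and on $1-\alpha_N$ for each $r\in[1/2,1]$.*

Write $\Delta=|\log N-C|$ and $m_N=\min(p,\log N)$. The choice $t=\Delta^2/\{2(V+\Delta)\}$ satisfies $\sqrt{2Vt}+t\le\Delta$. Since $V\le2m_N+2\Delta$, we obtain
$$\varepsilon_N\le\exp\left\{-\frac{\Delta^2}{2(V+\Delta)}\right\}\le\exp\left(-\frac{\Delta^2}{4m_N+6\Delta}\right). \tag{6}$$
Now let $A$, $p$ and $\sigma$ depend on $N$ in any way. If $(\log N-C)/\sqrt{m_N}\to\infty$, every arrangement of the entities and every rule has vanishing accuracy. If this ratio tends to $-\infty$, accuracy tending to one is attainable, and the proof shows that it suffices to draw the means independently from a suitable distribution on $A$. The bound (5) does not involve $p$, so it is useful when many features carry little information.

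Capacity does not determine a threshold under general noise. Suppose a record is exact with probability $1/2$ and blank otherwise. Then $M$ possible feature values have capacity $\frac12\log M$, yet the best accuracy is $1/2+1/(2N)$ for all $N\le M$.

Balls show that (3) cannot be improved as an exponent. The limit below is classical [17, 19], and we include a short derivation to identify it with our formula.

**Remark 2.1 (Optimality).** *Fix $\gamma_0>0$ and $R\ne c_1(\gamma_0)$ with*
$$R>R_{\rm cr}=\tfrac12\log\left\{\tfrac12+\tfrac14\gamma_0+\tfrac12(1+\gamma_0^2/4)^{1/2}\right\}.$$
*Let $A$ be the ball of radius $\sigma\sqrt{p\gamma_0}$ in $\mathbb R^p$ and let $N=\lceil e^{pR}\rceil$. As $p\to\infty$, we have $\gamma\to\gamma_0$ and $-p^{-1}\log\varepsilon_N\to E(R,\gamma_0)$. As $R\to c_1(\gamma_0)$,*
$$E(R,\gamma_0)\sim\frac{\{R-c_1(\gamma_0)\}^2}{1-(1+\gamma_0)^{-2}}.$$

The last denominator is the limit of $2V/p$. Hence $V$ in (4) cannot be replaced by a smaller constant multiple of itself, at any limiting value of $C/p$ in $(0,\infty)$ and on either side of the threshold.

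### 2.3 Fixed and growing dimension

In fixed dimension the threshold can be expressed through the Shtarkov integral $W=\int\max_{\mu\in A}\phi_\mu$, whose geometry is studied in [15].

**Remark 2.2 (Fixed dimension).** *Always $\mathbb EX_N\le W$ and $e^C\le W\le e^{C+p/2}$. If $p$ is fixed while $A$ and $\sigma$ vary with $N$, then $\liminf\alpha_N>0$ if and only if $W=\Omega(N)$. If $A$ and $\sigma$ are fixed and the means become dense in $A$, then $X_N$ converges in distribution to $\mathrm{Poisson}(W)$.*

For an interval, $W=1+\ell/(\sqrt{2\pi}\sigma)$. We recover the condition $\ell/\sigma=\Omega(N)$ of [10], and see that no rearrangement of the means relaxes it. We also get $\mathrm{pr}(X_N=0)\to e^{-W}$. The limit in [10] lacks the term $1$ in $W$, because that paper treats the two end components as interior ones.

When the dimension grows, the threshold can be sharp in the noise level as well. Consider the hypercube, and let $\chi(s)=C([0,s],1)$ be the capacity of an interval, studied by Smith [21].

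**Remark 2.3 (The hypercube).** *Let $A=[0,\ell]^p$ and $N\ge2$, and define $\sigma_*$ by $p\,\chi(\ell/\sigma_*)=\log N$. For each $\tau>1$ there is $\beta>0$, depending only on $\tau$, such that*
$$\alpha_N\le e^{-\beta m_N}\ \text{ if }\sigma\ge\tau\sigma_*,\qquad \alpha_N\ge1-e^{-\beta m_N}\ \text{ if }\sigma\le\sigma_*/\tau .$$
*Furthermore,*
$$\sigma_*^2\sim\frac{\ell^2N^{-2/p}}{2\pi e}\ \text{ if }\frac p{\log N}\to0,\qquad \sigma_*^2\sim\frac{\ell^2p}{8\log N}\ \text{ if }\frac p{\log N}\to\infty .$$

When $p$ is proportional to $\log N$, the location of this threshold is given by the classical coding theorem. The bounds above are uniform over all $p$ and $N$. They also correct the calculation in [10, §2.3], which indicates that $\sigma^2$ must be at most of order $p^{-1}N^{-2/p}$. With $p$ of order $\log N$, a small constant noise level already permits almost perfect resolution.

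### 2.4 Case where cluster sizes are known

Linkage procedures often exploit constraints, such as each entity appearing exactly once in each list. The labels are then dependent, and assigning records jointly can improve on $\widehat k$. The threshold nevertheless stays in place.

**Remark 2.4 (Joint assignment).** *Suppose each entity has exactly $n_0$ records, and the $n=n_0N$ records are presented in uniformly random order. If $\log N>C$, then for any means in $A$ and any joint rule, the proportion of correct assignments is at most $6(V+\Delta)/\Delta^2$ with probability at least $1-e^{-n}$.*

The rule $\widehat k$ has the same expected accuracy in this model as before, so the positive half of Theorem 2.2 also carries over.

## 3 Discussion

Under Gaussian noise, the number of resolvable entities is $\exp[C+O\{1+\min(p,C)^{1/2}\}]$ at any fixed accuracy in $(0,1)$, whatever the shape of the feature set. When $C$ is large, accepting a low but positive accuracy therefore gains little on the logarithmic scale. Additional features help according to the capacity they add.

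Three questions remain open here. The positive results assume known means that are favorably distributed, and only the impossibility results transfer directly to unknown means. The bounds are optimal as exponents, but they do not determine the accuracy inside the window. Finally, we make no claim of optimality below the rate $R_{\rm cr}$.

## A Appendix

Throughout, $\kappa=r-1$ and $\theta=\kappa/r=1-1/r$. We write $h$ for differential entropy. We use Stam's inequality [22, 3]: a smooth positive density $f$ on $\mathbb R^p$ with finite second moment and finite Fisher information $J(f)=\int|\nabla\log f|^2f$ satisfies
$$h(f)\ge\frac p2\log\frac{2\pi e\,p}{J(f)}. \tag{7}$$

### A.1 Proof of Theorem 2.1

**Step 1: the reference functions.** For $0\le u<1$ put
$$a(u)=\tfrac12\{\theta u-\log(1-u)\},\qquad d(u)=\tfrac12\{\log(1+\kappa u)-\theta u\},\qquad \psi(r,u)=\frac1{2r}\int_0^u\frac{1-t}{1+\kappa t}\,dt .$$
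Direct calculation gives, for $r\ne1$,
$$d(u)=\kappa^2\psi(r,u),\qquad B(r,u)=a(u)-d(u)/\kappa . \tag{8}$$
Thus $d$ is increasing. If $r\ge1/2$, then $\theta\ge-1$ and $a$ is increasing too.

Since $\Gamma=u(1+\kappa u)/\{r(1-u)\}$, we have for $u>0$
$$2\,\partial_uB=u\,\partial_u\log\Gamma=1+\frac{ru}{(1-u)(1+\kappa u)}>0 .$$
So $c_r(\gamma)$ is smooth on $(0,\infty)^2$, with $\partial_\gamma c_r>0$. Let $u=u_r$ solve $\Gamma(r,u)=\gamma$. Implicit differentiation at fixed $\gamma$ gives
$$\begin{aligned}\partial_rc_r(\gamma)&=\partial_rB-\frac u2\,\partial_r\log\Gamma\\&=\frac12\left\{\frac{\log(1+\kappa u)}{\kappa^2}-\frac u{\kappa(1+\kappa u)}\right\}-\frac u2\left\{\frac u{1+\kappa u}-\frac1r\right\}=\frac{d(u)}{\kappa^2}=\psi(r,u_r).\end{aligned} \tag{9}$$
By continuity, $\partial_rc_r=\psi(r,u_r)$ also holds at $r=1$.

**Step 2: regularity.** The map $C\mapsto p\,c_r(e^{2C/p}-1)$ is continuous and increasing, and all the capacities are suprema over finite subsets of $A$. We may therefore assume $A=\{x_1,\dots,x_m\}$ with $m\ge2$. Write $\phi_k=\phi_{x_k}$ and
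$$g=\Big(\sum_kw_k\phi_k^r\Big)^{1/r},\qquad G=\log\int g,\qquad q=e^{-G}g,$$
so that $rG=\kappa I_r(w)$.

We have $\min_k\phi_k\le g\le\max_k\phi_k$. Every derivative of $\log g$ in $(r,\sigma,y)$ is bounded by a polynomial in $|y|$, uniformly in $w$ and locally uniformly in $(r,\sigma)$. Hence $G$ is smooth in $(r,\sigma)$, with derivatives that are locally bounded uniformly in $w$. Because $G=0$ at $r=1$, the function $I_r=rG/\kappa$ extends across $r=1$ with the same properties.

Let $(K,Y)$ have joint density $q(y)\,w_k\phi_k(y)^r/g(y)^r$. Expectations below refer to this tilted law. Put
$$L=\mathbb E\log\{\phi_K(Y)/q(Y)\}.$$
Since $r\,\partial_r\log g(y)=\mathbb E[\log\{\phi_K(y)/g(y)\}\mid Y=y]$, we get $r\,\partial_rG=L-G$, that is,
$$\partial_r(\kappa I_r)=L. \tag{10}$$
At $r=1$ this identifies the extension $I_1$ with mutual information.

It follows that $C_r(A,\sigma)=\max_wI_r(w)$ is locally Lipschitz in $(r,\sigma)$, including at $r=1$. Consider it along a smooth curve $r\mapsto(r,\sigma(r))$, at a point where it is differentiable. Its derivative there equals that of $I_r(w)$ with $w$ held fixed at a maximizer, because $C_r-I_r(w)$ is nonnegative and vanishes at that point.

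**Step 3: identities at a maximizer.** Fix $r\ne1$ and a maximizing $w$. Discard points of zero weight and rescale so that $\sigma=1$. Put
$$f_k=e^{-G}\phi_k^rg^{1-r}.$$
The Lagrange condition says that $\partial G/\partial w_k=r^{-1}\int f_k$ does not depend on $k$. As $\sum_kw_kf_k=q$, each $f_k$ integrates to one. So $K$ has law $w$, and $f_k$ is the conditional density of $Y$ given $K=k$. It has Gaussian tails, since $f_k\le q/w_k$.

Define
$$\xi=x_K,\qquad \zeta=Y-\xi,\qquad \eta=\xi-\mathbb E(\xi\mid Y),\qquad M=\mathbb E|\eta|^2,\qquad u=rM/p .$$
From $\nabla\log g(y)=\mathbb E(\xi\mid Y=y)-y$ we obtain
$$\nabla\log q(Y)=-\zeta-\eta,\qquad\nabla\log f_K(Y)=-\zeta+\kappa\eta .$$
The residual $\eta$ is orthogonal to functions of $Y$, so $\mathbb E\langle\zeta,\eta\rangle=-M$. Integration by parts gives $\mathbb E\langle\zeta,\nabla\log f_K(Y)\rangle=-p$. Consequently
$$\begin{aligned}\mathbb E|\zeta|^2&=p-\kappa M=p(1-\theta u),\\ J(q)&=\mathbb E|\zeta|^2-M=p(1-u),\\ \sum_kw_kJ(f_k)&=\mathbb E|\zeta|^2+2\kappa M+\kappa^2M=p(1+\kappa u).\end{aligned} \tag{11}$$
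In particular $0\le u<1$.

Let $D=p^{-1}\mathbb E\log\{f_K(Y)/\phi_K(Y)\}$. The identity $f_k/\phi_k=(\phi_k/q)^\kappa e^{-\kappa I_r}$ gives $pD=\kappa(L-I_r)$. Together with (10), this yields
$$I_r=L-\frac{pD}\kappa,\qquad\partial_rI_r=\frac{pD}{\kappa^2}. \tag{12}$$
Also $\sigma\,\partial_\sigma G=\mathbb E|\zeta|^2-p=-p\theta u$, so
$$\sigma\,\partial_\sigma I_r=-pu . \tag{13}$$
This last identity is a form of the relation between Sibson's information and mean squared error studied in [13].

**Step 4: two applications of Stam's inequality.** By (11),
$$H:=-\mathbb E\log\phi_K(Y)=\frac p2\{\log(2\pi e)-\theta u\}.$$
Apply (7) to $q$. Apply it also to each $f_k$, and average using the concavity of the logarithm. With (11) this gives
$$h(Y)\ge\frac p2\log\frac{2\pi e}{1-u},\qquad h(Y\mid K)\ge\frac p2\log\frac{2\pi e}{1+\kappa u}.$$
Now $pD=H-h(Y\mid K)$ and $L=h(Y)-H$. Using (12), we conclude that
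$$D\le d(u),\qquad \frac{C_r}p\ge a(u)-\frac D\kappa . \tag{14}$$

**Step 5: the first inequality.** Let $r\ge1/2$, $r\ne1$, and define $\bar u$ by $B(r,\bar u)=C_r/p$. We claim that
$$D\le d(\bar u). \tag{15}$$
If $u\le\bar u$, this follows from (14) because $d$ is increasing. If $r>1$, then (14) and (8) give $C_r/p\ge B(r,u)$, which forces $u\le\bar u$. In the remaining case $r<1$ and $u>\bar u$. Since $a$ is increasing,
$$\frac D{|\kappa|}\le\frac{C_r}p-a(u)\le B(r,\bar u)-a(\bar u)=\frac{d(\bar u)}{|\kappa|}.$$
This proves (15).

Keep $\sigma$ fixed and define $\gamma_r$ by $C_r=p\,c_r(\gamma_r)$. Then $\gamma_r=\Gamma(r,\bar u)$ is locally Lipschitz in $r$, and $\gamma_1=\gamma$. By (9), Step 2, (12) and (15), for almost every $r\ge1/2$,
$$\psi(r,\bar u)+\partial_\gamma c_r(\gamma_r)\,\frac{d\gamma_r}{dr}=\frac1p\frac{dC_r}{dr}=\frac D{\kappa^2}\le\psi(r,\bar u).$$
So $\gamma_r$ is nonincreasing on $[1/2,\infty)$. Hence $C_r\le p\,c_r(\gamma)$ for $r\ge1$, and $C_r\ge p\,c_r(\gamma)$ for $1/2\le r\le1$.

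**Step 6: the second inequality.** Since $1+\kappa t\ge1-t$, we have $\psi(r,u)\le u/(2r)$. Apply (12), (13) and (14) at noise level $\sigma\sqrt r$. For almost every $r$,
$$\frac d{dr}C_r(A,\sigma\sqrt r)=\frac{pD}{\kappa^2}-\frac{pu}{2r}\le p\left\{\psi(r,u)-\frac u{2r}\right\}\le0 .$$
Thus $C_r(A,\sigma\sqrt r)\le C(A,\sigma)$ for $r\ge1$, with the reverse inequality for $r\le1$. Replacing $\sigma$ by $\sigma/\sqrt r$ completes the proof. ∎

### A.2 Proof of Theorem 2.2

We first recall the arguments of Arimoto [1] and Gallager [5], using the notation $g$ of A.1.

For $r>1$, let $w$ be the empirical distribution of the means. Then $\max_k\phi_{\mu_k}\le N^{1/r}g$, and integration gives
$$\alpha_N\le\exp\{-\theta(\log N-C_r)\}. \tag{16}$$

For $1/2\le r<1$, put $\rho=-\theta\in(0,1]$ and draw the means independently from any finitely supported $w$. For a record $y$ from entity $k$, the indicator of an error is at most $[\sum_{j\ne k}\{\phi_{\mu_j}(y)/\phi_{\mu_k}(y)\}^r]^\rho$. Apply Jensen's inequality conditionally on $(\mu_k,y)$, and use $r\rho=1-r$. The average error probability is then at most
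$$N^\rho\int\sum_iw_i\phi_{x_i}^{1-r\rho}g^{r\rho}=N^\rho\int g .$$
Some choice of means does at least as well as the average. Optimizing over $w$ gives
$$1-\alpha_N\le\exp\{-\theta(\log N-C_r)\}. \tag{17}$$

Theorem 2.1 says that $\theta C_r\le\theta p\,c_r(\gamma)$ and $\theta C_r\le\theta C(A,\sigma/\sqrt r)$ for all $r\ge1/2$. The second of these gives (5).

By (9), $c_r(\gamma)$ increases in $r$. The supremum defining $E(R,\gamma)$ may therefore be restricted to $r\ge1$ when $R\ge c_1(\gamma)$, and to $r\le1$ otherwise. With (16) and (17), this proves (3).

For (4), note that $u_1=\gamma/(1+\gamma)$ and $V/p=u_1(1-u_1/2)$. The equation $u_r/r+u_r^2/(1-u_r)=\gamma$ shows that $u_r$ increases with $r$, and hence that $u_r/r$ decreases.

Suppose $\log N-C=\Delta\ge\sqrt{2Vt}+t$. For $r\ge1$,
$$\psi(r,u_r)\le\frac{u_r}{2r}\Big(1-\frac{u_r}2\Big)\le\frac V{2p},$$
so (9) gives $p\,c_r(\gamma)\le C+\kappa V/2$. With $\kappa=\sqrt{2t/V}$,
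$$pE\ge\frac\kappa{1+\kappa}\Big(\Delta-\frac{\kappa V}2\Big)\ge\frac\kappa{1+\kappa}\Big(t+\frac t\kappa\Big)=t .$$

Suppose instead that $C-\log N=\Delta\ge\sqrt{2Vt}+t$. For $r\le1$ the denominator of the integrand defining $\psi$ is at least $r$, and $u_r\le u_1$. Hence $\psi(r,u_r)\le V/(2pr^2)$, and (9) gives $p\,c_r(\gamma)\ge C-\rho V/2$. Therefore $pE\ge\rho\Delta-\rho^2V/2$ for all $\rho\in(0,1]$. If $2t\le V$, take $\rho=\sqrt{2t/V}$, and otherwise take $\rho=1$. In both cases $pE\ge t$. ∎

### A.3 Proof of Remark 2.1

Take $\sigma=1$ and center the ball at the origin. We use Shannon's theorem [19] in the following form. For the ball of radius $s\sqrt{p\gamma'}$, noise level $s$ and $N=\lceil e^{pR}\rceil$, the accuracy $\alpha_N$ tends to $1$ if $R<c_1(\gamma')$ and to $0$ if $R>c_1(\gamma')$.

Comparison with (4), where $V\le p/2$, shows that $C/p\to c_1(\gamma_0)$, so $\gamma\to\gamma_0$. Applying (3) with each fixed $r$ gives $\liminf(-p^{-1}\log\varepsilon_N)\ge E(R,\gamma_0)$.

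For the opposite bound we change measure as in [9, 4]. Let $u=u_r$ solve $\Gamma(r,u)=\gamma_0$, and consider the auxiliary model
$$y=b\mu+sZ,\qquad b=\frac r{1+\kappa u},\qquad s^2=\frac1{1+\kappa u}.$$
Its signal-to-noise ratio is $b^2\gamma_0/s^2=ru/(1-u)$, so its threshold rate is
$$R_r=\frac12\log\Big(1+\frac{ru}{1-u}\Big)=a(u)+d(u).$$
The function $R_r$ is continuous and strictly increasing in $r$, with $R_{1/2}=R_{\rm cr}$, $R_1=c_1(\gamma_0)$ and $R_r\to\infty$. Let $r_0>1/2$ solve $R_{r_0}=R$.

For every $\mu\in A$, the Kullback–Leibler divergence of the auxiliary model from the true one is at most
$$\frac p2\left\{(b-1)^2\gamma_0+s^2-1-\log s^2\right\}=p\,d(u)=p\,\theta\{R_r-c_r(\gamma_0)\},$$
where the last equality uses (8). By the data processing inequality, an event with auxiliary probability $P'$ has true probability at least $\exp[-\{p\,d(u)+\log2\}/P']$.

If $R>c_1(\gamma_0)$, take $r>r_0$. Some means and some rule are then correct with auxiliary probability tending to one. If $R<c_1(\gamma_0)$, take $1/2<r<r_0$. All means and rules then err with auxiliary probability tending uniformly to one. In either case
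$$\limsup\,(-p^{-1}\log\varepsilon_N)\le\theta\{R_r-c_r(\gamma_0)\}.$$
As $r\to r_0$, the right side tends to $(1-1/r_0)\{R-c_{r_0}(\gamma_0)\}\le E(R,\gamma_0)$. This proves the limit, and shows that $E(R_r,\gamma_0)=d(u_r)=\kappa^2\psi(r,u_r)$.

Finally let $r\to1$, and put $\psi_1=\psi(1,u_1)=\{1-(1+\gamma_0)^{-2}\}/4$. By (8) and (9),
$$R_r-c_1=(R_r-c_r)+(c_r-c_1)\sim2\kappa\psi_1 .$$
Hence $E(R_r,\gamma_0)\sim(R_r-c_1)^2/(4\psi_1)$. ∎

### A.4 Proof of Remark 2.2

We have $\mathbb EX_N=\int\max_k\phi_{\mu_k}\le W$. The divergence of any $\phi_\mu$, $\mu\in A$, from the density $W^{-1}\max_{\nu\in A}\phi_\nu$ is at most $\log W$. Hence $C\le\log W$.

If $\Gamma(r,u)=\gamma$, then $1+\gamma\ge(1-u+u^2)/(1-u)$. Therefore
$$c_r(\gamma)-c_1(\gamma)\le\tfrac12\{u-\log(1-u+u^2)\}\le\tfrac12,$$
where the last step is $e^{-x}\le1-x+x^2$ with $x=1-u$. Theorem 2.1 gives $C_r\le C+p/2$ for $r>1$. Letting $r\to\infty$ in (16) gives $\int\max_k\phi_{\mu_k}\le e^{C+p/2}$ for all finite sets of means.

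When the means become dense, this integral tends to $W$ by dominated convergence. This proves $W\le e^{C+p/2}$. It also gives the Poisson limit, because $X_N$ is binomial with mean tending to $W$.

The condition $W=\Omega(N)$ is necessary because $\alpha_N\le W/N$. If it holds and $p$ is fixed, then $C\ge\log N-O(1)$. For a small fixed $\delta\in(0,1)$, the integer $N'=\lceil\delta N\rceil$ eventually satisfies $\log N'\le C-\sqrt p-1$. By (4), $\alpha_{N'}\ge1-e^{-1}$. Adding means cannot decrease $\int\max_k\phi_{\mu_k}$, so $N\alpha_N\ge N'\alpha_{N'}$ and $\alpha_N\ge\delta(1-e^{-1})$. ∎

### A.5 Proof of Remark 2.3

The noise coordinates are independent, so mutual information is at most the sum of its coordinatewise values, with equality for independent inputs. Thus $C=p\,\chi(\ell/\sigma)$.

We have $\chi(s)=\max_\xi I(\xi;s\xi+Z)$ over $\xi\in[0,1]$, and the maximum is attained by a finitely supported law [21]. By [8],
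$$\partial_sI(\xi;s\xi+Z)=s\,\mathbb E\operatorname{var}(\xi\mid s\xi+Z),$$
which lies in $(0,s/4]$ for $s>0$ and nonconstant $\xi$. So $\chi$ is continuous and strictly increasing, and $\chi(s)\le s^2/8$. For $\xi$ uniform on $\{0,1\}$ the expected conditional variance tends to $1/4$ as $s\to0$. Hence $\chi(s)\sim s^2/8$ as $s\to0$.

Remark 2.2 gives $\chi(s)\ge\log(s/\sqrt{2\pi e})$. For an upper bound, compare the law of $s\xi+Z$ with the density $(s+2\sqrt s)^{-1}\exp\{-\mathrm{dist}(y,[0,s])/\sqrt s\}$. This gives $h(s\xi+Z)\le\log(s+2\sqrt s)+s^{-1/2}$. Hence $\chi(s)=\log(s/\sqrt{2\pi e})+o(1)$ as $s\to\infty$. The two expansions yield the formulas for $\sigma_*$.

The ratio $\{\chi(\tau s)-\chi(s)\}/\min\{1,\chi(\tau s)\}$ is positive and continuous on $(0,\infty)$, with limits $1-\tau^{-2}$ and $\log\tau$ at the two ends. It is therefore at least some $\delta=\delta(\tau)>0$. In either case of the remark, $\Delta\ge\delta m_N$. Then (6) gives the result with $\beta=\delta^2/(4+6\delta)$. ∎

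### A.6 Proof of Remark 2.4

First suppose the $n$ labels are independent and uniform. Given the records they remain independent, and any rule is correct on record $i$ with conditional probability at most $\max_k\mathrm{pr}(k\mid y_i)$. These maxima are independent, with means at most $\alpha_N$. A fixed set of $j$ records is therefore assigned entirely correctly with probability at most $\alpha_N^j$. By a union bound, at least $xn$ assignments are correct with probability at most $2^n\alpha_N^{xn}$.

The model of the remark is this model conditioned on every label occurring exactly $n_0$ times. That event has probability
$$\frac{n!}{(n_0!)^NN^n}\ge\frac{(n/e)^n}{n_0^nN^n}=e^{-n}.$$
So the conditional probability of at least $xn$ correct assignments is at most $(2e\,\alpha_N^x)^n$. For $x=6(V+\Delta)/\Delta^2$, (6) gives $\alpha_N^x\le e^{-3}$, and $(2e^{-2})^n\le e^{-n}$. ∎
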